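# Offline Combinatorial Bandits Censored by Success: Minimax Rates under Impression Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for offline combinatorial multi-armed bandits require the arms of an optimal action to be *observed* often. In learning to rank, a displayed item is hidden by any click above it, so these guarantees can degrade exponentially with its position. We determine what can be learned if the optimal arms are merely *displayed* often, in problems with independent arms where only a success cuts feedback short. Let $C$ be the sum of the inverse display probabilities of the optimal arms. From $n$ logged feasible actions, our algorithm attains a suboptimality gap of $\tilde O(\sqrt{C/n})$ for every bounded monotone reward, regardless of positions, arm means and the number of arms. If each logged session chains $\rho$ feasible actions, the minimax gap is $\tilde\Theta((C/n)^{1/(\rho+1)})$ for monotone rewards and $\tilde\Theta((C/n)^{1/\max\{2,\rho\}})$ for ranking. For large $C$, the bounds match up to universal constants. We also find the exact exponent for every fixed logging policy in cascading bandits. In particular, the best $k$ items can be learned at rate $n^{-1/2}$ if and only if every item is sometimes displayed in the first $2k$ positions.

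## 1 Introduction

Offline learning for combinatorial multi-armed bandits (Off-CMAB) asks for a good combinatorial action given only logged data. Liu et al. (2025) introduced this framework and the pessimistic algorithm `CLCB`. They bound its suboptimality gap by $n^{-1/2}$ times a factor that measures how often the arms of an optimal action are observed. Their matching lower bound concerns a problem in which every selected arm is observed, so it does not show what partial observation costs. Appendix A discusses related work.

This cost matters in their first application, learning to rank. A platform chooses which items to display, but the user stops at the first click. How often an item is observed therefore depends on the unknown click probabilities of the items above it. The coverage coefficients of Liu et al. can be exponential in the list length $k$ even if each optimal item appears in half of the logged lists.

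However, this censoring has a useful structure. An item is hidden only when something else succeeds, and frequent success means that little reward remains to be gained. Suppose the best list fails with probability $F$. An item in position $\ell\ge k$ is then reached with probability at least $F^{\ell/k}$, while its estimation error enters the gap with a weight of about $F$. This suggests a gap of $F/\sqrt{nF^{\ell/k}}$, which stays below $n^{-1/2}$ for all $F$ exactly when $\ell\le 2k$. The heuristic raises two questions:

*(1) Is it enough that the optimal arms are displayed, wherever they are placed? (2) What is the best possible rate when they are displayed beyond the length of a feasible action?*

Our contributions are as follows.

**Algorithm Design:** We propose `RLCB`, which combines variance-adaptive lower confidence bounds (LCBs) with the *replay* of logged actions. If an optimal arm is usually hidden, the actions that hide it must be good on average, even if none is logged twice. `RLCB` certifies and imitates such actions. `CLCB`, which does not, can have a constant gap at arbitrarily large sample sizes under the same coverage.

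**Theoretical Analysis:** We prove upper and lower bounds under an *impression coverage* condition, which counts displays only. For feasible logged actions, position has no effect on the rate. For sessions of $\rho$ pages, each a feasible action, the optimal exponent is $1/(\rho+1)$ for monotone rewards and $1/\max\{2,\rho\}$ for ranking.

**Application to Learning to Rank:** For uniform logs over $m$ items, we improve the bound $\tilde O(\sqrt{km\mu_1/(\mu_kn)})$ of Liu et al. to the optimal $\tilde O(\sqrt{m/n})$. Here $\mu_1$ and $\mu_k$ are the largest and $k$-th largest click probabilities. For every fixed logging policy and feasible family, we express the minimax exponent through linear programs. We also show that `CLCB` can miss this exponent.

## 2 Problem Setting

### 2.1 Combinatorial Bandits Censored by Success

**Base arms.** There are $m$ arms with independent Bernoulli outcomes $X_i$ and unknown means $\boldsymbol\mu=(\mu_1,\dots,\mu_m)\in[0,1]^m$.

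**Actions and rewards.** A feasible action $S\in\mathcal S$ is a nonempty ordered list of at most $k$ distinct arms, with a known nondecreasing reward function $R_S:\{0,1\}^S\to[0,1]$. We write $r(S;\boldsymbol\mu)=\mathbb E[R_S(X_S)]$ and let $S^*$ be a maximizer. An action *succeeds* if its reward equals 1. We impose no smoothness condition.

**Feedback.** The arms of an action are revealed in order. This stops as soon as the revealed outcomes force success. An action that does not succeed thus reveals all its arms.

The *cascade reward* is $R_S=\max_{i\in S}X_i$. *Top-$k$ ranking* is the case of cascade rewards in which all lists of at most $k$ items are feasible. Other examples are making offers until a quota is filled and testing links until a working route is found.

### 2.2 Offline Data and Performance Metric

**Offline dataset.** A *session* $L$ is a sequence of at most $\rho$ feasible actions with pairwise disjoint arms, called *pages*. The pages are played in turn until one succeeds. The sessions $L_1,\dots,L_n$ are i.i.d. from an unknown distribution $\mathbb D$, and each has its own independent outcome vector. The dataset records every session in full, along with the revealed outcomes.

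The case $\rho=1$ is the standard setting of feasible logged actions. Larger $\rho$ gives out-of-distribution logs, which Liu et al. (2025, Remark 3) allow. For example, a short recommendation list may be learned from logs of long search results.

**Oracle and suboptimality gap.** An $\alpha$-approximation oracle maps $\boldsymbol\mu'\in[0,1]^m$ to an action $S$ with $r(S;\boldsymbol\mu')\ge\alpha\max_{S'}r(S';\boldsymbol\mu')$. For a distribution $\pi$ over actions, let $r(\pi;\boldsymbol\mu)$ be its mean reward and define
$$\mathrm{SubOpt}(\pi;\alpha)=\alpha\, r(S^*;\boldsymbol\mu)-r(\pi;\boldsymbol\mu).$$
The *minimax gap* $\mathrm{Gap}_n$ of a class of instances is the infimum of all $\varepsilon$ with the following property. Some algorithm, possibly randomized, returns on every instance in the class a single action with $\mathrm{SubOpt}(\hat S;1)\le\varepsilon$ with probability at least $2/3$.

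### 2.3 Data Coverage Condition: Counting Impressions

Let $q_i$ be the probability that a session displays arm $i$, meaning that $i$ lies on one of its pages. Let $p_i\le q_i$ be the probability that a session reveals $X_i$.

**Condition 1 (Impression Coverage).** An instance has impression coverage $C$ if some optimal action $S^*$ satisfies $\sum_{i\in S^*}1/q_i\le C$.

**Remark 1 (Intuition of Condition 1).** The 1-norm coefficient of Liu et al. is $C_1^*=\sum_ip_i^*/p_i$, where $p_i^*$ is the probability that $S^*$ reveals arm $i$. Unlike $p_i$, the probability $q_i$ is set by the logging policy alone.

The difference can be exponential. In top-$k$ ranking with $k$ even, take $k$ optimal items of mean $2/3$. Fill the top half of each logged list with items of mean $1/2$, and the bottom half with a random half of the optimal items. Then $C=2k$, but $C_1^*\ge2^{k/2}$ for every ordering of $S^*$.

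## 3 `RLCB` Algorithm and Theoretical Analysis

`RLCB` builds several candidates. Each has a *certificate*, which is an upper confidence bound on its loss $1-r$. One candidate comes from the oracle, as in `CLCB`, and the others replay logged pages. A missing page counts as a page that fails. If it is replayed, a fixed feasible action takes its place.

> **Algorithm 1** `RLCB`: Lower Confidence Bounds with Replay
>
> **Input:** dataset, `ORACLE`, $k$, $\rho$, failure probability $\delta$.
>
> 1. For each arm $i$ and $0\le j\le\rho$, let $I_{ij}$ be the set of sessions that display $i$ and have no success in their first $j$ pages. Let $M_{ij}=|I_{ij}|$. If $M_{i0}\ge1$, set $\iota_i=\log\frac{8\rho^2kn}{\delta M_{i0}}$.
> 2. Let $N_i$ be the number of observations of arm $i$ and $\hat\mu_i$ their mean. Set $\underline\theta_i=\max\{0,\arcsin\sqrt{\hat\mu_i}-\sqrt{\iota_i/N_i}\}$, or $\underline\theta_i=0$ if $N_i=0$. Set $\underline\mu_i=\sin^2\underline\theta_i$.
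> 3. *Oracle candidate:* $\hat S_0=\mathtt{ORACLE}(\underline{\boldsymbol\mu})$, with certificate $U_0=1-r(\hat S_0;\underline{\boldsymbol\mu})$.
> 4. *Replay candidates:* for each $i$ and $1\le j\le\rho$ with $M_{i,j-1}\ge1$, let $\pi_{ij}$ play page $j$ of a uniformly random session in $I_{i,j-1}$. Its certificate is $U_{ij}=2(M_{ij}+\iota_i)/M_{i,j-1}$.
>
> **Return:** the candidate $\hat\pi$ with the smallest certificate.

The algorithm makes one oracle call and evaluates $r$ once. It needs neither $C$ nor $\mathbb D$.

**Theorem 1.** *Consider an instance with at most $\rho$ pages and impression coverage $C$. Let $\delta\in(0,1)$, and suppose that*
$$z:=\frac{13\,C\log(32\rho^2kC/\delta)}{n}\le1 .$$
*With probability at least $1-\delta$, `RLCB` with an $\alpha$-approximation oracle satisfies*
$$\mathrm{SubOpt}(\hat\pi;\alpha)\le 11\,z^{1/(\rho+1)}. \tag{1}$$
*For cascade rewards and $\rho\ge2$, on the same event,*
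$$\mathrm{SubOpt}(\hat\pi;\alpha)\le 11\,(\kappa z)^{1/\rho},\qquad\text{where }\kappa=\min\{k,\log(e/z)\}. \tag{2}$$

*Proof Idea.* Let $g$ be the target gap. Suppose that the sessions displaying some optimal arm fail entirely with probability below $g^\rho$. Then some page has conditional failure probability below $g$, and replaying it suffices. Otherwise each optimal arm is observed in at least a $g^\rho$ fraction of its impressions. In that case we bound the oracle candidate's error by a quantity that shrinks with the optimal loss. See Appendix B. ∎

**Remark 2 (Discussion of Theorem 1).** For $\rho=1$ the bound is $O(\sqrt{C\log(2kC/\delta)/n})$, with no dependence on $m$, on $\boldsymbol\mu$ or on positions. It concerns the mean reward of $\hat\pi$. For $\alpha=1$, Markov's inequality turns it into a constant-probability guarantee for one action drawn from $\hat\pi$.

**Lower bound result.** The next theorem shows that none of these exponents can be improved.

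**Theorem 2.** *There are universal constants $c,B_0>0$ such that the following holds. Let $C\ge B_0k$ and $n\ge C\log C$, and put*
$$v=\frac{C\log(C/k)}{n},\qquad \kappa'=\min\{k,\sqrt{C/k},\log(e/v)\}.$$
*Fix any algorithm, even one that knows $\mathbb D$. In each case below there is an instance with impression coverage $C$ on which, with probability at least $1/2$, the gap $\mathrm{SubOpt}(\hat S;1)$ is at least:*

*(a) $c\sqrt v$, for top-$k$ ranking with one uniformly random page of $k$ out of $m=k\lfloor C/k\rfloor$ items;*

*(b) $c(\kappa'v)^{1/\rho}$, for top-$k$ ranking with at most $\rho$ pages, where $\rho\ge2$;*

*(c) $c(C\log C/n)^{1/(\rho+1)}$, for a monotone reward with at most $\rho$ pages, where $\rho\ge1$ and $k\ge3$.*

The proof is in Appendix C. The two theorems match up to logarithmic factors whenever $C\ge B_0k$. For larger $C$, the logarithms match as well.

**Corollary 1.** *Let $C\ge\max\{B_0k,k^3\}$ and $u=C\log C/n\le1$. Over instances with any number of arms, at most $\rho$ pages and impression coverage $C$, up to universal constants,*
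$$\mathrm{Gap}_n\asymp\begin{cases}\sqrt u&\text{for top-}k\text{ ranking with }\rho=1,\\ \big(u\min\{k,\log(e/u)\}\big)^{1/\rho}&\text{for top-}k\text{ ranking with }\rho\ge2,\\ u^{1/(\rho+1)}&\text{for monotone rewards with }k\ge3.\end{cases}$$

In ranking, the second page thus costs only a factor $\sqrt{\min\{k,\log(e/u)\}}$. Each later page lowers the exponent.

## 4 Application to Learning to Rank

Table 1 summarizes the consequences for top-$k$ ranking.

**Table 1.** Suboptimality gaps for top-$k$ ranking.

| Logs | Previous guarantee | Minimax gap |
|---|---|---|
| Uniform lists | $\tilde O(\sqrt{km\mu_1/(\mu_kn)})$ (Liu et al., 2025); $\tilde O(k\sqrt{m/n})$ (Cief et al., 2024) | $\tilde\Theta(\sqrt{m/n})$ |
| Feasible lists | Can grow as $2^{\Omega(k)}/\sqrt n$ when $C=2k$ (Remark 1) | $\tilde\Theta(\sqrt{C/n})$ |
| $\rho\ge2$ pages | None uniform in $\boldsymbol\mu$ | $\tilde\Theta((C/n)^{1/\rho})$ |
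| Fixed policy of depth $\ell$ (Corollary 2) | None uniform in $\boldsymbol\mu$ in general | $\Theta(n^{-\min\{1/2,k/\ell\}})$ |

### 4.1 Uniform Logging

Uniform lists have $q_i=k/m$, so $C=m$. Theorem 1 gives a gap of $O(\sqrt{m\log(2m/\delta)/n})$. This removes the factor $\sqrt{k\mu_1/\mu_k}$ from Corollary 1 of Liu et al. By Theorem 2(a), the gap is $\Omega(\sqrt{m\log(m/k)/n})$ when $m/k$ is an integer of size at least $B_0$ and $n\ge m\log m$.

### 4.2 The Exact Exponent of Every Logging Policy

Theorem 2 uses particular logging distributions. We now fix an arbitrary one and let only $\boldsymbol\mu\in[0,1]^m$ vary.

Consider cascade rewards, for which the order within an action does not affect its value. Let the feasible family contain all singletons and be closed under taking nonempty subsets. Let $\mathcal A$ be its maximal sets, with $|\mathcal A|\ge2$. Let $\mathbb D$ be any distribution over lists of distinct items, of any length, that displays every item with positive probability. Let $\nu$ be the smallest positive probability of a list.

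For weights $w\in\mathbb R_{\ge0}^m$, write $w(S)=\sum_{i\in S}w_i$. Let $L_{\le i}$ be the prefix of the list $L$ that ends with item $i$. Define
$$\mathrm{depth}_i(w)=\min\{w(L_{\le i}):\ \mathbb D(L)>0,\ i\in L\},$$
$$\rho^*=\max_{A\in\mathcal A,\ i\notin A}\ \max\big\{\mathrm{depth}_i(w):\ w\ge0,\ \ w(S)\le w(A)\le1\ \text{ for all }S\in\mathcal A\big\}.$$
The inner problem is a bounded linear program. It measures how deeply an item outside a best action can be buried, in units of that action's weight.

**Theorem 3.** *Let $\beta=\max\{2,\rho^*\}$. Then $\mathrm{Gap}_n=\Theta(n^{-1/\beta})$, with constants depending only on $m$ and $\nu$. The rate is attained by the oracle candidate $\hat S_0$, computed with $\iota_i=\log(3m/\delta)$ and an exact oracle over $\mathcal A$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat S_0;1)\le\left(\frac{780\,m^2\log(3m/\delta)}{\nu n}\right)^{1/\beta}.$$

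**Corollary 2.** *In top-$k$ ranking with $m>k$, let $\ell$ be the least integer such that every item appears in the first $\ell$ positions with positive probability. Then $\mathrm{Gap}_n=\Theta(n^{-\min\{1/2,\,k/\ell\}})$.*

**Remark 3 (Discussion).** The logs need no randomization. One fixed ranking of $2k$ items suffices to learn the best $k$ at rate $n^{-1/2}$, uniformly over all click probabilities. With one fixed ranking of $2k+1$ items, no algorithm attains that rate.

### 4.3 Limitations of `CLCB`

For ranking, `CLCB` returns the $k$ items with the largest indices $\hat\mu_i-\sqrt{\log(2mn/\delta)/(2N_i)}$. We read this index as $-\infty$ if $N_i=0$. A sharper analysis of this algorithm cannot give our rates.

**Proposition 1.** *Fix $\delta$ and let $n\to\infty$.*

*(a) There are top-2 instances with $\rho=1$ and $C=4$ on which `CLCB` has gap $1/4$ with probability tending to 1. Theorem 1 gives $O(n^{-1/2})$ on these instances.*

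*(b) Suppose one fixed ranking of $m\ge2k$ items is logged. There are means on which `CLCB` has gap $n^{-k/(m+1)}$ with probability tending to 1. The minimax gap is $\Theta(n^{-k/m})$.*

Replay repairs the first failure, and variance adaptivity repairs the second. The proofs for this section are in Appendix D.

## 5 Conclusion and Future Directions

When only success censors feedback, displaying the optimal arms suffices for offline learning, and the depth of their display determines the minimax rate. Two questions remain. The first is whether the exponent $k/\ell$ can be attained with no dependence on $m$ when $\ell>2k$ is not a multiple of $k$. There, Theorem 1 rounds $\ell/k$ up, while the constants in Theorem 3 depend on the design. The second is how the rates change when users may also leave without a success.

---

# Appendix

Appendix A reviews related work. Appendices B and C prove the upper and lower bounds. Appendix D proves the results of Section 4, and Appendix E collects standard inequalities.

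## A Extended Related Works

### A.1 Offline Bandits and Learning to Rank

The closest works are Liu et al. (2025) and Cief et al. (2024). Both optimize per-arm LCBs, and both bound the gap through the number of observations of the optimal arms. Our oracle candidate follows their design. Liu et al. suggest variance adaptivity as future work. Their model also allows dependent arms and arbitrary triggering, which ours does not. Our slower rates are consistent with their $n^{-1/2}$ bounds, because their coefficients grow with $n$ on our hard instances.

Han et al. (2025) show that, under the multinomial logit model, it suffices for each item of an optimal assortment to be offered often. Condition 1 is an analogue of their optimal item coverage. Rashidinejad et al. (2021) relate pessimism to imitation when the logging policy is nearly optimal. We use imitation for a different reason: heavy censoring certifies the quality of the censoring pages. Tanaka et al. (2026) study the evaluation of ranking policies from deterministic logs.

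### A.2 Cascading Bandits

Kveton et al. (2015a,b) studied online cascading bandits and their combinatorial version. The probability of observing an action to its end already enters the bounds of the latter work. Vial et al. (2022) and Liu et al. (2022) showed that variance-aware confidence bounds remove a $\sqrt k$ factor from the online regret.

We borrow that insight. Theorem 2(a) also adapts the grouped instances with small click probabilities used by Vial et al. Our comparison of square-root losses is in the spirit of the first-order bounds of Foster and Krishnamurthy (2021).

### A.3 Censored Data

Heavy censoring is known to slow down the Kaplan–Meier estimator on the whole line (Chen and Lo, 1997). In our setting, the optimality of $S^*$ limits the amount of censoring, so no separate assumption on it is needed. Han et al. (2026) study offline inventory control with censored demand, using a coverage notion based on survival probabilities.

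## B Proof of the Upper Bound

Write $\theta_i=\arcsin\sqrt{\mu_i}$ and $\Delta_i=\theta_i-\underline\theta_i$.

**Lemma 1 (Arm confidence bounds).** *Condition on $L_1,\dots,L_n$, and let $\iota_i>0$ be determined by them. With probability at least $1-2e^{-\iota_i}$, we have $\Delta_i\ge0$ and $N_i\Delta_i^2\le4\iota_i$. If also $\iota_i\le\iota$ and $N_i\ge np_i/2-\iota$, then $p_i\Delta_i^2\le13\iota/n$.*

*Proof.* Condition further on all outcomes of the other arms. Arm $i$ occurs at most once per session, so this determines the sessions that reveal it. Hence $N_i$ is fixed and $N_i\hat\mu_i\sim\mathrm{Bin}(N_i,\mu_i)$.

The first claim is trivial if $N_i=0$ and otherwise follows from Lemma 4. For the second, use $\Delta_i\le\pi/2$ to get
$$np_i\Delta_i^2\le(2N_i+2\iota)\Delta_i^2\le(8+\pi^2/2)\iota\le13\iota.\qquad∎$$

**Lemma 2 (Replay certificates).** *Condition on $L_1,\dots,L_n$. Fix a displayed arm $i$ and $1\le j\le\rho$. With probability at least $1-e^{-\iota_i}$, either $M_{i,j-1}=0$ or $1-r(\pi_{ij};\boldsymbol\mu)\le U_{ij}$.*

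*Proof.* Condition further on the outcomes in the first $j-1$ pages of every session. This fixes $I_{i,j-1}$. Since pages are disjoint, $M_{ij}$ is a sum of independent indicators, one for each session in $I_{i,j-1}$, of the event that page $j$ fails.

A page $S$ fails with probability $\Pr[R_S<1]\ge1-r(S;\boldsymbol\mu)$, and a missing page fails with probability 1. So the conditional mean $y$ of $M_{ij}$ is at least $M_{i,j-1}(1-r(\pi_{ij};\boldsymbol\mu))$. By Lemma 3, $y\le2(M_{ij}+\iota_i)$ with probability at least $1-e^{-\iota_i}$. ∎

*Proof of Theorem 1.* Let $\iota=\log(32\rho^2kC/\delta)$, so that $z=13C\iota/n$. Let $a_{ij}$ be the probability that a session displays $i$ and has no success in its first $j$ pages. Then $a_{i0}=q_i$ and $M_{ij}\sim\mathrm{Bin}(n,a_{ij})$.

**Step 1: the good event.** Since $\sum_iM_{i0}\le n\rho k$, the sum of $e^{-\iota_i}$ over the displayed arms is at most $\delta/(8\rho)$. The events of Lemmas 1 and 2 therefore all hold, except with probability $(\rho+2)\delta/(8\rho)\le3\delta/8$. Arms that are never displayed have $\underline\mu_i=0\le\mu_i$.

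Lemma 3 gives, for all $i\in S^*$ and $0\le j\le\rho$,
$$N_i\ge\frac{np_i}2-\iota,\qquad \frac{na_{ij}}2-\iota\le M_{ij}\le2na_{ij}+\iota, \tag{3}$$
except with probability $k(2\rho+3)e^{-\iota}\le5\delta/32$. We work on the intersection of these events, which has probability at least $1-\delta$.

For $i\in S^*$ we have $nq_i\ge n/C\ge13\iota$. By (3), $M_{i0}\ge n/(4C)$, and so $\iota_i\le\iota$. Lemma 1 now gives
$$p_i\Delta_i^2\le z/C\qquad\text{for all }i\in S^*. \tag{4}$$

All certificates are valid. For $U_0$, this follows from $\underline{\boldsymbol\mu}\le\boldsymbol\mu$ and monotonicity. Put $F=1-r(S^*;\boldsymbol\mu)$ and $\bar F=1-r(S^*;\underline{\boldsymbol\mu})\ge F$. The oracle guarantees $1-U_0\ge\alpha(1-\bar F)$. As $\hat\pi$ has the smallest certificate,
$$\mathrm{SubOpt}(\hat\pi;\alpha)\le\min\Big\{\bar F-F,\ \min_{i,j}U_{ij}\Big\}. \tag{5}$$

**Step 2: heavy censoring.** Fix $g\in(0,1]$ with $g^\rho\ge z$. Suppose that $a_{i\rho}<q_ig^\rho$ for some $i\in S^*$. Let $j\ge1$ be the first index with $a_{ij}<q_ig^j$. Then $a_{i,j-1}\ge q_ig^{j-1}$, and
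$$nq_ig^{j-1}\ge nq_ig^j\ge nz/C=13\iota.$$
By (3),
$$M_{ij}+\iota_i\le\tfrac{28}{13}\,nq_ig^j,\qquad M_{i,j-1}\ge\tfrac{11}{26}\,nq_ig^{j-1}>0.$$
Hence $U_{ij}\le\frac{112}{11}g<11g$, and (5) bounds the gap by $11g$.

We may therefore assume that $a_{i\rho}\ge q_ig^\rho$ for all $i\in S^*$. Given a session, its pages fail independently. Each fails with probability at least $F$, because $S^*$ is optimal. So we also have $a_{i\rho}\ge q_iF^\rho$. With $G=\max\{g,F\}$, this gives
$$a_{i\rho}\ge q_iG^\rho\qquad\text{for all }i\in S^*. \tag{6}$$
It remains to bound $\bar F-F$ under (6).

**Step 3: monotone rewards.** Take $g=z^{1/(\rho+1)}$, which satisfies $z\le g^\rho\le1$. A session with no success reveals all its arms, so $p_i\ge a_{i\rho}$. By (4), (6) and Condition 1,
$$\sum_{i\in S^*}\Delta_i^2\le z/G^\rho.$$

Let $P$ and $\underline P$ be the probability mass functions of $X_{S^*}$ under $\boldsymbol\mu$ and $\underline{\boldsymbol\mu}$. Let $f=1-R_{S^*}$, which takes values in $[0,1]$. Then $\sqrt F=\|\sqrt{fP}\|_2$ and $\sqrt{\bar F}=\|\sqrt{f\underline P}\|_2$. The triangle inequality and independence give
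$$\big(\sqrt{\bar F}-\sqrt F\big)^2\le\big\|\sqrt{\underline P}-\sqrt P\big\|_2^2=2-2\prod_{i\in S^*}\cos\Delta_i\le\sum_{i\in S^*}\Delta_i^2\le\frac z{G^\rho}.$$
Since $F\le G$ and $g\le G$,
$$\bar F-F\le2\sqrt{Fz/G^\rho}+z/G^\rho\le2\sqrt{z/g^{\rho-1}}+z/g^\rho=3g.$$
This proves (1).

**Step 4: cascade rewards.** Let $\rho\ge2$ and take $g=(\kappa z)^{1/\rho}$. Since $1\le\kappa\le\log(e/z)$, we have $z\le g^\rho\le g\le1$.

Write $x_i=1-\mu_i$. A session that displays $i$ and has no success reveals $X_i=0$. Therefore $p_ix_i\ge a_{i\rho}\ge q_iG^\rho$ for $i\in S^*$. In particular $x_i>0$ and $F>0$, and (4) gives
$$\sum_{i\in S^*}\Delta_i^2/x_i\le z/G^\rho.$$

Next, $\sqrt{1-\underline\mu_i}=\cos(\theta_i-\Delta_i)\le\sqrt{x_i}+\sqrt{\mu_i}\,\Delta_i$. Put $W=\sum_{i\in S^*}\mu_i$, and note that $W\le\min\{k,\log(1/F)\}$. By Cauchy–Schwarz,
$$\frac{\bar F}F\le\prod_{i\in S^*}\Big(1+\Delta_i\sqrt{\mu_i/x_i}\Big)^2\le\exp\Big(2\sqrt{Wz/G^\rho}\Big).$$

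If $F\ge g$, then $W\le\kappa$, so $\sqrt{Wz/G^\rho}\le(g/F)^{\rho/2}\le g/F\le1$. By convexity,
$$\bar F-F\le F(e^{2g/F}-1)\le(e^2-1)g.$$

If $F<g$, put $t=\log(g/F)$. Then $W\le\kappa+t\le\kappa(1+t)$, so
$$\bar F\le g\exp\big(2\sqrt{1+t}-t\big)\le e^2g.$$
Both bounds are below $11g$, which proves (2). ∎

## C Proof of the Lower Bound

*Proof of Theorem 2.* Let $B=C/k$. We prove (a) and (b) together, taking $\rho=1$ in (a), with the following parameters.

| | $\Lambda$ | $d$ | $h$ | $b$ | $q$ | $s$ |
|---|---|---|---|---|---|---|
| (a) | $1$ | $k$ | $k$ | $\lfloor B\rfloor$ | $1/b$ | $\sqrt v/30$ |
| (b) | $1+\frac1\rho\log\frac1{\kappa'v}$ | $\lceil k/\Lambda\rceil$ | $\min\{k,d\lceil\sqrt B\rceil\}$ | $\lfloor\sqrt B/8\rfloor$ | $2h/C$ | $1/30$ |

Choose $B_0$ so large that $b\ge B^{1/4}\ge e^{10}$ in both cases. Since $\kappa'v\le v\log(e/v)\le1$, we have $\Lambda\ge1$. In both cases $d=\lceil k/\Lambda\rceil\le k$, $q\le2h/C$ and $s\le1/30$.

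**Items and logs.** There are $\rho k-d$ *blockers* and $h$ groups of $\lceil kb/h\rceil$ *contenders* each. The number $H$ of contenders lies in $[kb,2kb]$.

We have $qH\le d$. In (a) this is an equality. In (b), $h\le2d\sqrt B$ gives $qH\le4hb/B\le d$.

A logged list starts with all the blockers in a fixed order. With probability $qH/d$, it continues with a uniformly random ordered tuple of $d$ distinct contenders. It is then cut into at most $\rho$ pages of at most $k$ items. Each contender is displayed with probability $q$. In (a) there are no blockers, and the logs are uniform.

**Means.** Let $x=e^{-\Lambda/k}$. Let $Z$ contain one uniformly random contender from each group, chosen independently. In instance $Z$, the items of $Z$ have mean $1-xe^{-s/h}$ and all other items have mean $1-x$.

An optimal action consists of $Z$ and $k-h$ blockers. Its sum of inverse display probabilities is $kb\le C$ in (a), and at most $C/2+k\le C$ in (b). So Condition 1 holds. Any action with fewer than $h/2$ items of $Z$ has gap at least
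$$e^{-\Lambda}\big(e^{-s/2}-e^{-s}\big)\ge e^{-\Lambda}s/3. \tag{7}$$

**Information.** Let $P_Z$ be the law of the dataset in instance $Z$, and let $P_0$ be its law when every mean is $1-x$. A contender is observed with probability at most $qx^{\rho k-d}$. The choice of $d$ gives $x^{-(d-1)}\le e$ and $1-x\ge(1-1/e)\min\{1,\Lambda/k\}\ge(1-1/e)/d$. By Lemma 5(i) and (ii),
$$\mathrm{KL}(P_Z\|P_0)\le nh\cdot qx^{\rho k-d}\cdot\frac{x(s/h)^2}{1-x}\le\frac{9nds^2e^{-\rho\Lambda}}C=\frac{9ds^2e^{-\rho\Lambda}}v\log B. \tag{8}$$

We claim that this is at most $\frac1{40}h\log B\le\frac1{10}h\log b$. In (a), the claim follows by substitution.

In (b), the right side of (8) equals $\frac1{100}de^{-\rho}\kappa'\log B$. Put $y=\log(e/v)\ge\kappa'$. Then
$$\rho\Lambda=\rho+y-1-\log\kappa'\ge y-\log y\ge\kappa'/2,$$
so $\Lambda\ge\kappa'/(2\rho)\ge e^{-\rho}\kappa'$. Also $k/d\ge\frac12\min\{k,\Lambda\}$. Hence
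$$h/d\ge\tfrac12\min\{k,\Lambda,\sqrt B\}\ge\tfrac12e^{-\rho}\kappa',$$
and the claim follows.

**Testing.** Let $\mathcal E$ be the event $|\hat S\cap Z|\ge h/2$. Let $\mathbb P$ be the joint law of $Z$ and $\hat S$ when the data come from $P_Z$. Let $\mathbb P_0$ be their joint law when the data come from $P_0$, so that $\hat S$ is independent of $Z$.

A fixed action $S$ with $k_l$ items in group $l$ satisfies
$$\mathbb E\,b^{|S\cap Z|}\le\prod_{l=1}^h\Big(1+\frac{bk_l}{\lceil kb/h\rceil}\Big)\le e^h.$$
Markov's inequality gives $\mathbb P_0(\mathcal E)\le e^hb^{-h/2}\le b^{-0.4h}$. By Lemma 5(iii),
$$\mathbb P(\mathcal E)\le\frac{0.1\,h\log b+\log2}{0.4\,h\log b}<\frac12.$$
So for some $Z$, the gap is at least (7) with probability above $1/2$. The bound (7) equals $\sqrt v/(90e)$ in (a) and $(\kappa'v)^{1/\rho}/(90e)$ in (b).

**Part (c).** Apply (b) with action size 1 and $\rho+1$ pages. Here $\kappa'=1$ and $v=C\log C/n$. A session consists of blockers $u_1,\dots,u_\rho$, possibly followed by one contender $i$.

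Add an arm $o$ of mean 0. For each contender $i$, add the feasible action $(u_\rho,i,o)$ with the monotone reward
$$X_{u_\rho}\vee(X_i\wedge X_o).$$
This is a direct link with a two-link backup route. In each session that contains a contender, replace the last two pages by this action. Sessions now have $\rho$ pages.

Arm $i$ is still revealed exactly when all blockers have outcome 0, and arm $o$ always shows 0. The new data are thus a fixed function of the old data. Each new action has the same value as $(u_\rho)$, so the optimal action and its coverage are unchanged. An algorithm for the new instances therefore yields one for the old instances with the same gap, and (c) follows. ∎

*Proof of Corollary 1.* Since $C\ge k^3$, we have $\sqrt{C/k}\ge k$ and $2u/3\le v\le u$. The lower bounds then follow from Theorem 2.

For the upper bounds, run `RLCB` with an exact oracle and $\delta=1/6$, and draw one action from $\hat\pi$. By Markov's inequality, its gap is at most six times the bound of Theorem 1 with probability at least $2/3$. For a universal $c_1$, we have $u\le z\le c_1(1+\log\rho)u$. The factor $(c_1(1+\log\rho))^{1/\rho}$ is bounded by a universal constant, which settles the case $z\le1$. If $z>1$, the same fact shows that the claimed rates are bounded below by a constant, so the trivial bound 1 suffices. ∎

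## D Proofs for the Application to Learning to Rank

*Proof of Theorem 3.* Put $\lambda_i=-\log(1-\mu_i)\in[0,\infty]$, so that $r(S;\boldsymbol\mu)=1-e^{-\lambda(S)}$. Define $\underline\lambda_i$ from $\underline\mu_i$ in the same way. It is finite because $\underline\theta_i<\pi/2$. Let $L_{<i}$ be the part of $L$ before item $i$.

**Upper bound.** Let $\iota=\log(3m/\delta)$, and view each list as a session of one-item pages. By Lemmas 1 and 3, with probability at least $1-\delta$ we have $\underline\lambda\le\lambda$ and $p_j\Delta_j^2\le13\iota/n$ for every item $j$.

Write $A=\hat S_0$, which maximizes $\underline\lambda$ over $\mathcal A$. Assume that its gap is positive, so that $\lambda(A)<\infty$. Put
$$F_0=e^{-\underline\lambda(A)},\qquad\Gamma=\min\{1,\lambda(S^*)-\lambda(A)\},\qquad\xi=\frac\Gamma{2m}.$$
The gap is at most $F_0\Gamma$.

Call an item $j$ *loose* if $\lambda_j-\underline\lambda_j\ge\xi$. Some $i\notin A$ is loose. Otherwise
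$$\lambda(S^*\setminus A)\le\underline\lambda(S^*\setminus A)+\tfrac\Gamma2\le\underline\lambda(A\setminus S^*)+\tfrac\Gamma2\le\lambda(A\setminus S^*)+\tfrac\Gamma2,$$
which contradicts the definition of $\Gamma$.

By the definition of $\rho^*$ and homogeneity, some logged list $L\ni i$ has $\underline\lambda(L_{\le i})\le\rho^*\underline\lambda(A)$. This also holds if $\underline\lambda(A)=0$, since then $\underline\lambda=0$. Let $j$ be the first loose item of $L$. It comes no later than $i$, and no item before it is loose. Hence
$$p_j\ge\nu e^{-\lambda(L_{<j})}\ge\nu e^{-1/2}e^{-\underline\lambda(L_{<j})},$$
$$\Delta_j\ge\cos\underline\theta_j-\cos\theta_j\ge e^{-\underline\lambda_j/2}\big(1-e^{-\xi/2}\big)\ge e^{-\underline\lambda_j/2}\,\xi/3.$$
Combining these and using $F_0,\Gamma\le1$, we obtain
$$\frac{13\iota}n\ge p_j\Delta_j^2\ge\frac{\nu F_0^{\rho^*}\Gamma^2}{60m^2}\ge\frac{\nu(F_0\Gamma)^\beta}{60m^2}.$$
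This is the stated bound.

**Lower bound.** Let $(A,i,w)$ attain $\rho^*$. For $t\ge0$, put $\lambda'=tw+\mathbf 1_A$ and $V=\lambda'(A)\le t+m$. Every other maximal set omits an item of $A$, so its $\lambda'$-weight is at most $V-1$. Therefore
$$\gamma:=V-\max_{S\in\mathcal A:\,i\in S}\lambda'(S)\ge1.$$
For $0<s\le1/2$, obtain $\lambda^\pm$ from $\lambda'$ by adding $\gamma\pm s$ to coordinate $i$.

Under $\lambda^+$, the optimal weight is $V+s$, and actions omitting $i$ have weight at most $V$. Under $\lambda^-$, the optimal weight is $V$, and actions containing $i$ have weight at most $V-s$. A wrong decision about $i$ thus costs at least $e^{-V}(1-e^{-s})\ge e^{-t-m}s/2$.

In both instances, $p_i\le e^{-t(\rho^*-w_i)}$. Also $x:=e^{-\lambda_i^-}\le e^{-1/2}e^{-tw_i}$. By Lemma 5(i) and (ii), the two laws of the dataset satisfy
$$\mathrm{KL}(P^+\|P^-)\le np_i\frac{s^2x}{1-x}\le2ns^2e^{-t\rho^*}.$$

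Take $(t,s)=(0,1/(4\sqrt n))$ if $\rho^*\le2$, and $(t,s)=((\log n)/\rho^*,1/4)$ otherwise. The divergence is at most $1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality. On one of the two instances, any algorithm decides wrongly with probability at least $3/8>1/3$. Hence $\mathrm{Gap}_n\ge e^{-m}n^{-1/\beta}/8$. ∎

*Proof of Corollary 2.* If every $k$-set has weight at most 1, then by averaging every set of at most $\ell$ items has weight at most $\max\{1,\ell/k\}$. So $\rho^*\le\max\{1,\ell/k\}$.

Conversely, take $w\equiv1/k$, an item $i$ whose best position is $\ell$, and a $k$-set $A$ omitting $i$. This gives $\rho^*\ge\ell/k$. Hence $\beta=\max\{2,\ell/k\}$. ∎

*Proof of Proposition 1.* (a) Take items $1,2,3$ and a set $J$ of $n^3$ further items. Items 2 and 3 have mean $1/2$, and all others have mean 1. With probability $1/2$, log the list $(2,3)$. Otherwise log $(j,1)$ with $j$ uniform in $J$. The action $(1,2)$ is optimal, so $C=4$.

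Item 1 is never observed. With probability at least $1-1/n$, no item of $J$ is observed twice. For large $n$, all these items then have negative indices. The indices of items 2 and 3 tend to $1/2$ in probability. So `CLCB` returns $\{2,3\}$, whose gap is $1/4$.

(b) Log the ranking $(1,\dots,m)$. Put $x=n^{-1/(m+1)}$, $\mu_m=1$, and $\mu_i=1-x$ for $i<m$. Each $N_i$ is binomial with mean $nx^{i-1}\ge x^{-2}\to\infty$, so $N_i/(nx^{i-1})\to1$ in probability. The following estimates also hold in probability.

For $i<m$, we have $1-\hat\mu_i=N_{i+1}/N_i=(1+o(1))x$, and the confidence radius is $O(x^{3/2}\sqrt{\log n})=o(x)$. The radius of item $m$ is at least $(1-o(1))x\sqrt{(\log n)/2}$. So item $m$ has the lowest index and is omitted. The gap is $x^k=n^{-k/(m+1)}$. The minimax gap follows from Corollary 2 with $\ell=m$. ∎

## E Auxiliary Lemmas

Write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli laws with means $a$ and $b$. The facts below are standard; see Lattimore and Szepesvári (2020, Chapters 10, 14 and 15) and Gerchinovitz et al. (2020).

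**Lemma 3 (Chernoff bounds).** *Let $Y$ be a sum of independent Bernoulli variables with $\mathbb EY=y$, and let $\iota>0$. Each of $Y\ge y/2-\iota$ and $Y\le2y+\iota$ holds with probability at least $1-e^{-\iota}$.*

*Proof.* Apply Markov's inequality, using $\mathbb Ee^{-Y}\le e^{-(1-1/e)y}$ and $\mathbb Ee^Y\le e^{(e-1)y}$. ∎

**Lemma 4 (Arcsine concentration).** *If $N\hat\mu\sim\mathrm{Bin}(N,\mu)$ with $N\ge1$, then $|\arcsin\sqrt{\hat\mu}-\arcsin\sqrt\mu|\le\sqrt{\iota/N}$ with probability at least $1-2e^{-\iota}$.*

*Proof.* The Chernoff–Hoeffding inequality gives $\Pr[\hat\mu\ge a]\le e^{-N\mathrm{kl}(a,\mu)}$ for $a\ge\mu$, and likewise for the lower tail. For $\phi,\theta\in[0,\pi/2]$, Jensen's inequality gives
$$\mathrm{kl}(\sin^2\phi,\sin^2\theta)\ge-2\log\cos(\phi-\theta)\ge(\phi-\theta)^2.\qquad∎$$

**Lemma 5 (Divergence inequalities).**

*(i) (Chain rule.) For a fixed $\mathbb D$, the laws of the dataset under $\boldsymbol\mu$ and $\boldsymbol\mu'$ have divergence $n\sum_ip_i\,\mathrm{kl}(\mu_i,\mu_i')$, where $p_i$ is computed under $\boldsymbol\mu$.*

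*(ii) $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ for $0<b<1$.*

*(iii) (Fano's inequality.) Let $Z$ be random. Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $Z$ and an algorithm's output when the data are drawn from $P_Z$ and from a fixed $P_0$, respectively. Every event $\mathcal E$ satisfies*
$$\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le\mathbb E_Z\,\mathrm{KL}(P_Z\|P_0)+\log2 .$$
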